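# Sensing Capacity for Weak Detection of Binary Signals: An SNR Plateau, a Jump, and the Asymptotic Optimality of Counting

Claude

*Autonomous unpublished manuscript*

***Abstract*— How many locations can a noisy linear sensor monitor when the sensing matrix may be chosen freely? We study this question for independent binary targets of density α under weak detection: the miss and false alarm probabilities must sum to at most 1−ε on average, and ε→0. Let σ²=α(1−α) and let s be the received SNR per sensor. We show that the sensing capacity over all matrices is asymptotic to Ψ/(2πσ²ε²), where Ψ=s/(1+s) if sε²→0 and Ψ=1+log s/log(1/ε²) if sε²→∞. The sparsity and the SNR may vary arbitrarily with ε. Capacity therefore saturates in SNR, doubles when s passes ε⁻², and only then grows logarithmically. Sensors that count targets in disjoint cells, superposed at high SNR, attain both branches. The rate-distortion upper bound of Aeron, Zhao and Saligrama is too large by a factor that ranges from π/2 at low SNR to (π/2)log(1/ε²) at very high SNR. We also find the asymptotic effect of sensing diversity on the first branch, when s is bounded below and the diversity is much larger than the sensor power.**

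## I. Introduction

Consider n locations, each of which independently holds a target with probability α. Each of m sensors reports a weighted sum of the target indicators in Gaussian noise. A fusion center labels every location as occupied or empty. The sensing capacity is the largest ratio n/m compatible with a given distortion. The notion is due to Rachlin, Negi and Khosla [12].

Aeron, Zhao and Saligrama [1] bounded this ratio by the capacity of a Gaussian channel divided by the rate-distortion function of the signal. They also compared sensing modalities, from narrow beams to wide and random ones, and were led to favor random beams. Their upper bound does not use the fact that a sensor can only *add*. It is natural to ask how much that restriction costs, and which modality comes closest to the limit.

Much of the later work concerns specific random ensembles, for instance [13] on approximate support recovery and [15] on sparsified matrices. Wu and Verdú [17] compare optimal nonlinear, optimal linear and random linear encoders, and show that they share the phase transition of worst-case noise sensitivity. The closest results on the price of linearity are over the binary field. There Ancheta [2], for uniform bits, and recently Wu [16], for biased bits, proved that under Hamming distortion no linear encoder beats time sharing. Time sharing means describing some coordinates exactly and guessing the rest. Those results concern parity checks and do not cover real sums. We know of no earlier sharp result over all real sensing matrices in the regime studied here.

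Our contribution has two parts. First, we determine the sensing capacity, including its constant, as the required advantage ε over guessing tends to zero. The only exception is the window s≍ε⁻², where our bounds differ by a factor of two. Second, we give a converse method that uses additivity. When all but a fraction t of the locations are revealed, the interference seen by a location falls by at least the factor t. Integrating over t shows that an advantage ε costs order ε²log(1/ε) nats per location, whereas a general encoder needs only order ε².

The dependence on SNR is unexpected. Raising s from a large constant to any o(ε⁻²) gains almost nothing, whatever the matrix. Just beyond ε⁻² the capacity doubles.

Section II sets up the problem. Section III states the main results and gives the constructions. Section IV treats limited diversity and noiseless sums, and Section V compares the results with existing bounds. The converse proofs are in the Appendix.

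## II. Problem Set-up

### A. Signals and sensors

The signal X∈{0,1}ⁿ has i.i.d. Bernoulli(α) entries, with 0<α<1. We observe

$$Y=GX+Z,\qquad Z\sim\mathcal N(0,I_m).$$

The matrix G∈ℝ^{m×n} is fixed and known to the decoder. Its columns are g₁,…,gₙ, and each row has squared norm at most ρ. The converse uses only Σ‖gᵢ‖²≤ρm. Logarithms are natural, and we write

$$\sigma^2=\alpha(1-\alpha),\qquad s=\rho\sigma^2,\qquad \Lambda=\log(1/\varepsilon^2).$$

*Definition 2.1:* The matrix G has *sensing diversity* l if every row has at most l nonzero entries.

### B. Misses and false alarms

For sparse signals the all-zero estimate already has small Hamming distortion. We therefore use the balanced distortion

$$d(x,\hat x)=\frac{x(1-\hat x)}{\alpha}+\frac{(1-x)\hat x}{1-\alpha},$$

whose mean is the miss probability plus the false alarm probability. Any blind guess has mean distortion 1.

*Definition 2.2:* The *advantage* of a decoder X̂(Y)∈{0,1}ⁿ is

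$$1-\frac1n\sum_i \mathbf E\,d(X_i,\hat X_i)=\frac1{n\sigma^2}\sum_i\mathbf E[(X_i-\alpha)\hat X_i].$$

For α=1/2, advantage ε means Hamming distortion (1−ε)/2. Let aᵢ be the total variation distance between the laws of Y given Xᵢ=1 and given Xᵢ=0. The best advantage is n⁻¹Σaᵢ.

### C. Sensing capacity

*Definition 2.3:* C(ε) is the supremum of n/m over all n, m and G that admit advantage at least ε. With diversity l imposed, we denote it C_l(ε).

Block-diagonal repetition preserves n/m and makes the empirical distortion concentrate. Hence the excess-distortion definition used in [1] gives the same asymptotics. Throughout, o(1) refers to ε→0, with α, ρ and l arbitrary functions of ε unless restricted.

## III. Main Results

### A. Sensing capacity

*Theorem 3.1:* As ε→0,

$$2\pi\sigma^2\varepsilon^2\,C(\varepsilon)=(1+o(1))\times\begin{cases}\dfrac{s}{1+s},& \text{if } s\varepsilon^2\to0,\\[2mm] 1+\dfrac{\log s}{\Lambda},& \text{if } s\varepsilon^2\to\infty.\end{cases}$$

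If sε² stays bounded away from 0 and ∞, the left side lies between 1−o(1) and 2+o(1).

The upper bounds are as follows.

*Proposition 3.1:* The quantity 2πσ²ε²C(ε) is at most

1. s, for every ε;
2. (1+o(1)) log(1+s/ε²)/Λ, with no restriction on s;
3. (1+o(1)) s/(1+s), if s is bounded away from zero and sε²→0.

*Proof:* See Appendix. ■

Every sequence has a subsequence on which s either tends to zero or stays bounded away from zero. Theorem 3.1 therefore follows from Proposition 3.1 and Proposition 3.2 below.

### B. Achievable sensing capacity: counting

A *cell* is a set of k locations. Let T be its number of targets, and put v=kσ² and W=(T−kα)/√v. Suppose the decoder labels the whole cell occupied on an event E and empty otherwise. By Definition 2.2, the advantage on the cell is E[W1_E]/√v.

*Lemma 3.1:* Let E={√u W+Z₀>0}, where Z₀ is an independent standard normal. For u=∞ let E={W>0}. If v→∞ then, uniformly in u∈(0,∞],

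$$\mathbf E[W1_E]=(1+o(1))\sqrt{\frac{u}{2\pi(1+u)}}.$$

*Proof:* Let Φ be the standard normal distribution function, and put

$$f_u(w)=\sqrt{(1+u)/u}\;w\,\big(\Phi(\sqrt u\,w)-\tfrac12\big),\qquad f_\infty(w)=|w|/2.$$

Since EW=0, the claim is that Ef_u(W)→1/√(2π). This is the exact value when W is standard normal. We have f_u(0)=0 and |f_u′(w)|≤c(1+|w|) with an absolute constant c. By the central limit theorem and EW²=1, W converges to a standard normal in quadratic Wasserstein distance. This gives convergence uniformly in u. ■

*Proposition 3.2:* For arbitrary s,

$$2\pi\sigma^2\varepsilon^2C(\varepsilon)\ge(1-o(1))\frac{s}{1+s}.$$

If sε²→∞, the left side is at least (1−o(1))(1+log s/Λ).

*Proof:* Fix a small δ>0.

*One count.* Let j=⌈ε/s⌉, u=js and k=⌊(1−δ)u/(2πσ²ε²(1+u))⌋. Since u≥ε, we have v→∞. Let j sensors read the same cell with weights √(ρ/k). Their centered and normalized sum is √u W+Z₀. By Lemma 3.1 the advantage is at least ε for small ε. The rate is k/j, and 1+u≤(1+s)(1+ε). Letting δ→0 proves the first claim.

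*Superposed counts.* Now suppose sε²→∞. Put θ=log s/Λ and k=⌊(1−δ)/(2πσ²ε²)⌋, so that log v=(1+o(1))Λ. We use m sensors and r+m disjoint cells.

The first r cells have count vector T∈ℤʳ and are read through a matrix B∈ℝ^{m×r}. Each remaining cell is read by one sensor of its own, with weights L/√v. Thus

$$Y-\mathbf EY=B(T-\mathbf ET)+L\mathbf W+Z,$$

where **W** lists the standardized counts of the last m cells. The power constraint holds if L²≤s/2 and each row of B has squared norm at most s/(2v).

Suppose that ‖Bw‖≥R for all nonzero integer vectors w with ‖w‖≤2Λ√(rv). The decoder takes the integer vector within Λ√(rv) of ET that best fits Y. By Markov's inequality, it fails to find T with probability at most

$$p=\Lambda^{-2}+4m(L^2+1)/R^2 .$$

It then subtracts BT and applies Lemma 3.1, with u=∞ on the first r cells and u=L² on the others. By Cauchy–Schwarz, a failure changes each E[W1_E] by at most √p. So if p→0 and L→∞, the advantage is eventually at least ε, and the rate is k(1+r/m).

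If θ≤1+δ, take m=r=1, B=R=√(s/(2v))→∞ and L=√R.

If θ>1+δ, take

$$m=\lceil4/\delta\rceil,\qquad r=\lfloor(1-\delta/4)\theta m\rfloor\ge m+1,\qquad R=\Lambda,\qquad L=\sqrt\Lambda.$$

Draw the entries of B independently and uniformly from [−c,c], with c²=s/(2vr). Each coordinate of Bw has density at most 1/(2c‖w‖_∞), so

$$\Pr(\|Bw\|<R)\le\big(R/(c\|w\|_\infty)\big)^m.$$

For y≥1, a volume comparison shows that the ball of radius y√r contains at most (c₁y)ʳ integer points, with c₁ absolute. Also ‖w‖_∞≥max(1,‖w‖/√r). Summing over dyadic shells, the expected number of offending w is at most

$$(R/c)^m\,c_2^{\,r}\,(\Lambda\sqrt v)^{r-m}=\exp\Big\{\tfrac12(1+o(1))\,r\Lambda-\tfrac12m\theta\Lambda\Big\}\to0,$$

with c₂ absolute. Hence a suitable B exists.

In both cases 1+r/m≥(1−δ)(1+θ). Let δ→0. ■

Superposing a decodable layer on an analog one is the idea of hybrid digital-analog coding [10]. Packing integers into real dimensions by a minimum-distance argument is familiar from real interference alignment [11].

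The construction also explains the jump. At s≈ε⁻², one extra target in a cell begins to move the sensor output by more than the noise. The count can then be decoded and removed, which frees the sensor to carry a second count.

## IV. Effect of Different Sensing Modalities

### A. Effect of sensing diversity

On the first branch, the capacity grows as the square root of the diversity and then saturates.

*Corollary 4.1:* Suppose that s is bounded away from zero, sε²→0 and l/ρ→∞. Put K=s/(2πσ²ε²(1+s)). Then

$$C_l(\varepsilon)=(1+o(1))\sqrt{K\min(K,l)}.$$

*Proof:* Fix δ>0. The hypotheses give lσ²→∞ and Kσ²→∞.

For achievability, let one sensor count a cell of size k=min(l,⌊(1−δ)²K⌋). By Lemma 3.1, the advantages of its locations sum to (1+o(1))ε√(kK). Add unobserved locations until n=⌊(1−δ)√(kK)⌋≥k. The average advantage is still at least ε.

For the converse, Theorem 3.1 suffices when l≥K. Suppose l<K and n/m≥(1+δ)√(Kl). At most ml columns are nonzero, so keep ml columns that include all the nonzero ones. The resulting system has rate l and advantage at least ε′=(1+δ)ε√(K/l). We have ε′→0 and sε′²=O(ρ/l)→0. Theorem 3.1 then gives l≤(1+o(1))l/(1+δ)², a contradiction. ■

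Non-overlapping beams with equal weights are thus asymptotically optimal throughout this range.

### B. Noiseless sums

Let R_lin(ε) be the infimum of H(GX)/n over all real matrices G for which advantage ε can be obtained from GX. This is a real counterpart of the linear compression problem of [2], [16].

*Corollary 4.2:* As ε→0, uniformly in α,

$$R_{\rm lin}(\varepsilon)=(1+o(1))\,\pi\sigma^2\varepsilon^2\Lambda.$$

*Proof:* An integer variable of variance v has entropy at most ½log(2πe(v+1/12)). Counting a cell with v=(1−δ)/(2πε²)+O(1) therefore gives the upper bound, by Lemma 3.1.

Conversely, GX takes finitely many values. So for large λ the observation λGX+Z has advantage at least (1−δ)ε. Inequality (7) of the Appendix does not involve ρ. Apply it to λG at this advantage. Its left side is at most H(GX), and δ is arbitrary. ■

## V. Comparison with Existing Bounds

The rate-distortion function of our source at distortion 1−ε is (2+o(1))σ²ε². The lower bound follows from Lemma 6.1. The upper bound comes from the binary symmetric test channel with crossover probability (1−ε)/2.

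Theorem 3.1 of [1] is stated for Gaussian matrices, but its source-channel argument applies to any matrix. With ρα improved to s, it reads

$$2\pi\sigma^2\varepsilon^2C(\varepsilon)\le(1+o(1))\,\frac\pi2\log(1+s).$$

Theorem 3.1 above gives the asymptotic factor by which this bound exceeds the true capacity:

| Regime | Rate-distortion bound divided by C(ε) |
|---|---|
| s→0 | π/2 |
| s→∞ and sε²→0 | (π/2) log s |
| log s/Λ→θ, with 1<θ<∞ | (π/2) Λθ/(1+θ) |
| log s/Λ→∞ | (π/2) Λ |

In particular, for small ε no choice of matrix attains even the high-SNR slope of that bound.

For uniform bits at Hamming distortion (1−ε)/2, the required rates in nats per location are as follows:

| Encoder | Rate |
|---|---|
| Unrestricted | (1+o(1)) ε²/2 |
| Linear over ℝ (Corollary 4.2) | (1+o(1)) (π/4) ε² log(1/ε²) |
| Linear over 𝔽₂ [2] | ε log 2 |

Real sums are thus separated from both benchmarks by unbounded factors.

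Three questions remain open: the constant in the window s≍ε⁻², the effect of diversity outside the range of Corollary 4.1, and the exact capacity at fixed ε. For fixed ε, the explicit inequality (5) below still constrains every matrix.

## VI. Appendix

### A. An effective noise variance

Fix a nonzero column g. Every random vector U below contains an independent nondegenerate Gaussian summand, so it has a positive density p. Let q be the density of U+g. Put ω=(1+α)/3 and w=(1−ω)p+ωq, and define

$$a(U)=\frac12\int|q-p|,\qquad J(U)=\int\frac{(q-p)^2}{w},$$

$$N(U)=\inf_\phi\big\{(1-\omega)\operatorname{Var}\phi(U)+\omega\operatorname{Var}\phi(U+g)\big\}.$$

The infimum is over square-integrable φ with Eφ(U+g)−Eφ(U)=1. We call such φ *admissible*.

*Lemma 6.1:* We have 1/J=N+ω(1−ω) and J≥4a². If X₀ is Bernoulli(α) and independent of U, then

$$I(X_0;X_0g+U)\ge\frac{\sigma^2}{2}J(U)\ge\frac{\sigma^2}{2(N(U)+1/4)}.\tag{1}$$

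*Proof:* For admissible φ, the variance under w equals the expression in braces plus ω(1−ω). By Cauchy–Schwarz this variance is at least 1/J, with equality for the bounded function (q−p)/(wJ). Cauchy–Schwarz also gives 4a²≤J.

Let ψ(x)=x log x and μ=(1−α)p+αq. The mutual information is the integral of

$$(1-\alpha)\psi(p)+\alpha\psi(q)-\psi(\mu)=\tfrac12\sigma^2(q-p)^2\,\mathbf E[1/\zeta].$$

Here ζ is a uniformly random convex combination of the three numbers p, μ and q. This is the Hermite–Genocchi formula for a second divided difference. Since Eζ=(p+μ+q)/3=w, Jensen's inequality gives (1). ■

The bound I≥2σ²a² that results holds for any binary-input channel, by the same proof.

The next lemma is a Stam-type inequality [14] for a finite shift. Kagan [6] proved a discrete version. The projection argument is that of Hoeffding [5], as used by Madiman and Barron [8].

*Lemma 6.2:* Let U₁,…,U_h be independent, and let S be a uniformly random j-element subset of {1,…,h}. Then

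$$\mathbf E_S\,N\Big(\sum_{i\in S}U_i\Big)\le\frac jh\,N\Big(\sum_{i=1}^hU_i\Big).$$

In particular, taking j=1, N is superadditive over independent sums.

*Proof:* Let φ be optimal for the full sum. The function φ_S(u)=Eφ(u+Σ_{i∉S}Uᵢ) is admissible for the partial sum. For x∈{0,1}, expand φ(xg+ΣUᵢ) in its orthogonal Hoeffding components f_Q, indexed by Q⊂{1,…,h}. Then

$$\operatorname{Var}\phi_S\Big(xg+\sum_{i\in S}U_i\Big)=\sum_{\emptyset\ne Q\subset S}\mathbf Ef_Q^2 .$$

Each nonempty Q lies in S with probability at most j/h. Average over S, and then over x with weights 1−ω and ω. ■

Lemma 6.1 gives a≤1/(2√N), whereas weak signals in Gaussian noise have a≈1/√(2πN). To reach the Gaussian constant we need a tail bound on likelihood ratios. For infinitesimal shifts, related moment bounds for convolutions are in [3].

*Lemma 6.3:* Let U=U₁+U₂, where the summands are independent and N(U₁), N(U₂)≥ν>0. For 0<η≤1,

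$$\int_{\{|q-p|>\eta p\}}|q-p|\le\frac{1024}{\nu^2\eta^3}.$$

*Proof:* For a measurable set E and j∈ℤ, let f(j)=Pr(U+jg∈E). Its second difference is

$$f(j+1)-2f(j)+f(j-1)=\iint1_E\big(x+y+(j-1)g\big)\,(q_1-p_1)(x)\,(q_2-p_2)(y)\,dx\,dy.$$

Apply Cauchy–Schwarz with the weight w₁(x)w₂(y), and use J(Uᵢ)≤1/ν. This gives

$$|f(j+1)-2f(j)+f(j-1)|\le\nu^{-1}\sqrt{\max\{f(j-1),f(j),f(j+1)\}}.\tag{2}$$

Take E={q>(1+η)p} and D=f(1)−f(0). We may assume D>0. Since D≥ηf(0), we have f(1)≤2D/η.

Let j₀≥1 be the least integer with f(1−j₀)−f(−j₀)<D/2. It exists because f≥0. The j₀ increments between 1−j₀ and 1 are all at least D/2. Hence j₀≤4/η, and f≤f(1) on that interval.

By (2), the second differences centered at 2−j₀,…,0 are at most √f(1)/ν. Let x>0 be the second difference centered at 1−j₀. Then f(−j₀)≤f(1)+x, so (2) gives x²≤(f(1)+x)/ν². It follows that x≤√f(1)/ν+ν⁻².

Summing these j₀ second differences yields

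$$\frac D2\le\frac4{\eta\nu}\sqrt{\frac{2D}\eta}+\frac1{\nu^2}.$$

One of the two terms on the right is at least D/4. In either case D≤512/(ν²η³).

For E={q<(1−η)p}, apply the same argument to the sequence f(1−j). ■

*Lemma 6.4:* There is an absolute constant c₀ with the following property. If U₁,…,U_{2r} are independent and N(Uⱼ)≥ν≥r for every j, then

$$a\Big(\sum_jU_j\Big)\le\frac{1+c_0r^{-1/4}}{\sqrt{4\pi r\nu}}.$$

*Proof:* Put Vⱼ=U_{2j−1}+U_{2j}. By Lemmas 6.1 and 6.2, J(Vⱼ)≤1/(2ν). Let ξⱼ=qⱼ(Vⱼ)/pⱼ(Vⱼ)−1, where pⱼ and qⱼ are the densities of Vⱼ and Vⱼ+g. These variables are independent and centered.

The shift g may be assigned to any one summand. So with V=ΣVⱼ, for every j and every set E,

$$\Pr(V+g\in E)-\Pr(V\in E)=\mathbf E[\xi_j1_E(V)].$$

Averaging over j gives a(V)≤r⁻¹E(Σξⱼ)₊.

Put η=r^{1/4}ν^{−1/2}≤r^{−1/4}, and let ξⱼ′ be ξⱼ1{|ξⱼ|≤η} minus its mean. Then |ξⱼ′|≤2η. Since wⱼ≤(1+η)pⱼ on the truncation set, Var ξⱼ′≤(1+η)/(2ν). Lemma 6.3 gives

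$$\mathbf E|\xi_j-\xi_j'|\le2048\,\nu^{-1/2}r^{-3/4}.$$

We now use the mean central limit theorem [4]. For independent centered summands of total variance b>0, the L¹ Wasserstein distance between their sum and 𝒩(0,b) is at most the sum of their third absolute moments divided by b. For the ξⱼ′ this bound is at most 2η. Therefore

$$a(V)\le\sqrt{\frac{1+\eta}{4\pi r\nu}}+\frac{2\eta}r+2048\,\nu^{-1/2}r^{-3/4},$$

which proves the lemma. ■

### B. Revealing locations

For a set A of locations and τ>0, let U(A,τ)=Σ_{j∈A}Xⱼgⱼ+√τ Z. Let A_t contain each location independently with probability t. Define

$$F(t,\tau)=\mathbf E_{A_t}\,I\big(X_{A_t};U(A_t,\tau)\big),\qquad I_i(t,\tau)=\mathbf E_{A_t}\,I\big(X_i;X_ig_i+U(A_t\setminus\{i\},\tau)\big).$$

Both are polynomials in t, and F(0,τ)=0. The chain rule and the Gaussian entropy bound give

$$\partial_tF(t,\tau)=\sum_iI_i(t,\tau),\qquad F(1,\tau)\le\frac m2\log\Big(1+\frac s\tau\Big).\tag{3}$$

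The first identity is a form of the area theorem of coding theory [9].

*Lemma 6.5:* For 0<τ<t≤1,

$$I_i(t,\tau)\ge\frac{2\sigma^2a_i^2}{t+a_i^2}.\tag{4}$$

Moreover, for each δ∈(0,1) there are t_*, a_*∈(0,1), depending only on δ, with the following property. If aᵢ≤a_* and 0<τ<t≤t_*, then

$$I_i(t,\tau)\ge(1-\delta)\frac{\pi\sigma^2a_i^2}{t+2a_i^2}.\tag{4'}$$

*Proof:* We may assume aᵢ>0, and we take g=gᵢ. By continuity it suffices to treat rational t. By data processing, Iᵢ(t,τ)≥Iᵢ(t,t).

Assign the locations other than i independently and uniformly to h parts. Give each part independent Gaussian noise of variance 1/h. Conditionally on the assignment, this writes U=U([n]∖{i},1) as a sum of independent pieces U₁,…,U_h. Note that a(U)=aᵢ.

If t=j/h, the union of j random parts is distributed as A_t∖{i} and carries noise of variance t. Lemmas 6.1 and 6.2 give

$$\mathbf E\,N\big(U(A_t\setminus\{i\},t)\big)\le tN(U)\le\frac{t}{4a_i^2}.$$

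Now (1) and Jensen's inequality prove (4).

For (4′), choose γ∈(0,1) with ((1−γ)/(1+γ))²≥1−δ. Choose r with 1+c₀r^{−1/4}<√(1+γ), and set

$$\nu=\frac{1+\gamma}{4\pi ra_i^2}.$$

Take a_* small enough that ν≥r. Fix h≥2r⌈1/γ⌉/γ and put t_*=1/h.

For any assignment, write Nⱼ=N(Uⱼ). There cannot be 2r disjoint groups of pieces, each with ΣNⱼ≥ν. If there were, we could drop all other pieces, which only increases total variation. Superadditivity and Lemma 6.4 would then give aᵢ<aᵢ.

Call a piece *light* if Nⱼ≤γν. The preceding observation has two consequences.

- Fewer than 2r⌈1/γ⌉ pieces are not light. So at least a fraction 1−γ of the pieces are light.
- The light pieces satisfy ΣNⱼ≤2r(1+γ)ν=(1+γ)²/(2πaᵢ²). Otherwise greedy grouping would produce 2r groups, each with sum at least ν.

Generate A_t∖{i} by choosing a part uniformly and retaining each of its locations with probability th. By the same splitting argument, applied within part j, the expected value of N at noise level t is at most thNⱼ. Discard the parts that are not light, and apply (1) and Jensen's inequality to the rest:

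$$I_i(t,t)\ge\frac{\sigma^2}2\,\mathbf E\,\frac1h\sum_{j\text{ light}}\frac1{thN_j+1/4}\ge\frac{\sigma^2}2\cdot\frac{(1-\gamma)^2}{t(1+\gamma)^2/(2\pi a_i^2)+1/4}.$$

This implies (4′). ■

Integrating (4) and using (3), we obtain for every matrix and every τ∈(0,1)

$$4\sigma^2\sum_ia_i^2\log\frac{1+a_i^2}{\tau+a_i^2}\le m\log\Big(1+\frac s\tau\Big).\tag{5}$$

The plateau requires one more fact. If all columns are weak, the binary signal carries almost as much information as a Gaussian signal, however large the total power. Write Σ_A=σ²Σ_{j∈A}gⱼgⱼᵀ.

*Lemma 6.6:* If ‖gⱼ‖²≤b≤τ for all j∈A, then

$$0\le\tfrac12\log\det(I+\Sigma_A/\tau)-I\big(X_A;U(A,\tau)\big)\le2mb/\tau.\tag{6}$$

*Proof:* The left inequality is the Gaussian entropy bound. For the right one, rescale so that τ=1 and discard zero columns. Order A, let Mᵢ=I+Σ_{\{j∈A: j<i\}}, and put xᵢ=gᵢᵀMᵢ⁻¹gᵢ≤b.

For the shift gᵢ and the noise U({j∈A: j<i},1), the linear function y↦gᵢᵀMᵢ⁻¹y/xᵢ is admissible. Its variance is 1/xᵢ, so N≤1/xᵢ. The chain rule and (1) give

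$$I\big(X_A;U(A,1)\big)\ge\frac{\sigma^2}2\sum_i\Big(x_i-\frac{x_i^2}4\Big).$$

On the other hand, log det(I+Σ_A)=Σlog(1+σ²xᵢ)≤σ²Σxᵢ. So the difference in (6) is at most σ²Σxᵢ²/8.

Removing predecessors can only increase xᵢ. Hence every set S⊂A of j indices satisfies

$$\frac{\sigma^2}2\sum_{i\in S}x_i\le\sum_{i\in S}\log(1+\sigma^2x_i)\le\log\det(I+\Sigma_S)\le m\log\Big(1+\frac{j\sigma^2b}m\Big).$$

The jth largest xᵢ is therefore at most 2b·f(jσ²b/m), where f(u)=log(1+u)/u. The function f is decreasing and ∫₀^∞f²=π²/3. Thus σ²Σxᵢ²/8≤π²mb/6≤2mb. ■

### C. Proof of Proposition 3.1

Throughout, Σaᵢ≥εn.

*Part 1.* Revealing the other locations gives aᵢ≤a(Z)≤‖gᵢ‖/√(2π). By Cauchy–Schwarz, ε²≤ρm/(2πn), which is the claim.

*Part 2.* Fix δ∈(0,1/2), take τ=ε², and put

$$e_i=\int_\tau^1I_i(t,\tau)\,dt,\qquad \kappa=(1-2\delta)\pi\sigma^2\Lambda.$$

We claim that eᵢ≥κ(2εaᵢ−ε²) for every i, once ε is below a threshold depending only on δ.

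If aᵢ≤Λ²ε, then aᵢ≤a_* for small ε, and (4′) gives

$$e_i\ge(1-\delta)\pi\sigma^2a_i^2\log\frac{t_*}{\varepsilon^2(1+2\Lambda^4)}\ge\kappa a_i^2\ge\kappa(2\varepsilon a_i-\varepsilon^2).$$

If aᵢ>Λ²ε, then (4) gives

$$e_i\ge\tfrac12\sigma^2a_i^2\ge\tfrac12\sigma^2\Lambda^2\varepsilon a_i\ge2\kappa\varepsilon a_i .$$

This proves the claim. Summing over i and using (3), we obtain, uniformly over all α and all matrices,

$$I(X;GX+\varepsilon Z)=F(1,\varepsilon^2)\ge(1-o(1))\,\pi\sigma^2\varepsilon^2\Lambda\,n.\tag{7}$$

The second part of (3) completes the proof.

*Part 3.* Put Ψ=s/(1+s), which is bounded away from zero. We may assume

$$n/m\ge\Psi/(2\pi\sigma^2\varepsilon^2).\tag{8}$$

Fix a small rational δ>0 with 4δ<inf Ψ. By block-diagonal repetition we may assume that δ³n is an integer. Let H index the δ³n columns of largest norm. Restricting the system to a subset of columns amounts to revealing the other locations, so it does not decrease any remaining aᵢ.

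We first show that Σ_{i∈H}aᵢ<δεn for small ε. Otherwise the system restricted to H has advantage at least ε/δ². Since s≤ε⁻², Part 2 then gives

$$\frac{\delta^3n}m\le\frac{3\delta^4}{2\pi\sigma^2\varepsilon^2},$$

which contradicts (8).

Now delete the columns in H, and let aᵢ, Iᵢ and F refer to the remaining system. We have Σaᵢ≥(1−δ)εn, and hence Σaᵢ²≥(1−δ)²ε²n. By (8), every remaining column satisfies

$$\|g_i\|^2\le b:=\frac{\rho m}{\delta^3n}\le\frac{2\pi(1+s)\varepsilon^2}{\delta^3}\to0.$$

In particular aᵢ≤√b≤a_* for small ε.

Take τ=t_*/2, which depends only on δ. Equations (3) and (4′) give

$$F((1+\delta)\tau,\tau)-F(\tau,\tau)\ge(1-o(1))\,\delta\,\frac{(1-\delta)^3}{1+\delta}\,\pi\sigma^2\varepsilon^2n.\tag{9}$$

To bound the left side from above, define

$$\Gamma(t)=\tfrac12\mathbf E\log\det(I+\Sigma_{A_t}/\tau),\qquad y_i=\sigma^2g_i^{\mathsf T}\big(\tau I+\Sigma_{A_t\setminus\{i\}}\big)^{-1}g_i\le b/\tau.$$

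Then

$$\Gamma'(t)=\frac12\sum_i\mathbf E\log(1+y_i)\le\frac{1+b/\tau}2\sum_i\mathbf E\frac{y_i}{1+y_i}=\frac{1+b/\tau}{2t}\,\mathbf E\operatorname{tr}\big[\Sigma_{A_t}(\tau I+\Sigma_{A_t})^{-1}\big].$$

The last equality is the Sherman–Morrison formula, together with Pr(i∈A_t)=t.

We have E tr Σ_{A_t}≤tms, and x↦x/(τ+x) is increasing and concave. So the expected trace is at most mts/(τ+ts). For t≥τ it follows that

$$\Gamma'(t)\le(1+b/\tau)\frac{m\Psi}{2\tau}.$$

By Lemma 6.6, the left side of (9) is therefore at most

$$(1+b/\tau)\frac{\delta m\Psi}2+\frac{2mb}\tau=(1+o(1))\frac{\delta m\Psi}2 .$$

Comparing with (9),

$$2\pi\sigma^2\varepsilon^2\,\frac nm\le(1+o(1))\frac{1+\delta}{(1-\delta)^3}\,\Psi .$$

Letting δ→0 finishes the proof. ■
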